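\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\ep}{\epsilon}

\title{Massart's Inequality for the Components of a Uniform Random Vector
on a High-Dimensional Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vec X$ be uniform on the unit sphere of $\reals^N$, and let $D_N$ be the Kolmogorov--Smirnov distance between the empirical CDF of the components of $\sqrt N\vec X$ and the standard Gaussian CDF. We prove that $\Pr(D_N>\ep)\le 2e^{-2N\ep^2}$ for all $N\ge400$ and all $\ep>0$. This is Massart's inequality for independent samples, with the same two constants. It fails for $N=1$, but holds in every dimension if the threshold $\ep$ is replaced by $\ep+6/N$. We also find the sharp constant in the tail, uniformly in the dimension: $\sup_N e^{2\lambda^2}\Pr(\sqrt N D_N>\lambda)\to\sqrt{8/3}$ as $\lambda\to\infty$. In particular, the exponent $2N\ep^2$ is optimal.
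\end{abstract}

\section{Introduction}

Let $\vec X$ have the uniform distribution on $S^{N-1}\subset\reals^N$. By the Maxwell--Poincar\'e--Borel lemma, any fixed number of components of $\sqrt N\vec X$ are asymptotically independent standard Gaussians; rates appear in \cite{Stam,DF}. The empirical distribution of all $N$ components also has a Gaussian limit, and its large deviations are described in \cite{BDG,KR}. Its Kolmogorov--Smirnov distance $D_N$ from the Gaussian law is the Kolmogorov statistic of a centered normal sample with estimated variance. The limit law of $\sqrt ND_N$ is therefore covered by Durbin \cite{Durbin}, and the tails of such limit laws were studied by Tyurin \cite{Tyurin}.

The closest non-asymptotic result is due to Samani \cite{Samani}, who proved that for $\ep>0$ and $t\in[0,1)$,
\begin{equation}\label{old}
\Pr\big(D_N>\ep+\gamma(t)\big)\le 2e^{-2N\ep^2}+e^{-Ng_+(t)^2}+e^{-Ng_-(t)^2}.
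\end{equation}
Here $\gamma$ and $g_\pm$ are explicit, with $\gamma(t)\sim t/\sqrt{2\pi e}$ and $g_\pm(t)\sim t$ as $t\to0$. The first term is the bound of Dvoretzky, Kiefer and Wolfowitz \cite{DKW} with the constant of Massart \cite{Massart}. The shift $\gamma(t)$ and the other two terms pay for the dependence between the components. For a small total deviation $d=\ep+\gamma(t)$, the best exponent available from \eqref{old} is about $1.11Nd^2$, against $2Nd^2$ for an independent sample.

Theorem \ref{th:main} shows that for $N\ge400$ the shift and both extra terms can be deleted from \eqref{old}. Corollary \ref{cor:all} gives explicit bounds with the optimal exponent for every $N$. Theorem \ref{th:tail} identifies the sharp prefactor in the tail, which is smaller than it is for independent samples.

Section \ref{sec:main} contains the statements, and Section \ref{sec:sketch} describes the method and the known results we use. The lemmas are in Section \ref{sec:lemmas} and the main proofs in Section \ref{sec:proofs}. Three elementary computations are left to the Appendix.

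\section{Main Results}\label{sec:main}

Write $\Phi$ and $\phi$ for the standard Gaussian CDF and density. For $\vec y\in\reals^N$ put
\[
\widehat F_{\vec y}(x)=\frac1N\#\{i:y_i\le x\},\qquad
D^+(\vec y)=\sup_{x\in\reals}\big(\widehat F_{\vec y}(x)-\Phi(x)\big).
\]
With $\dks(F,G)=\sup_x|F(x)-G(x)|$, the quantity of interest is
\[
D_N=\dks\big(\widehat F_{\sqrt N\vec X},\Phi\big)
=\max\big\{D^+(\sqrt N\vec X),\,D^+(-\sqrt N\vec X)\big\}.
\]

\begin{theorem}[Massart's Inequality on the Sphere]\label{th:main}
Let $N\ge400$. Then for all $\ep>0$,
\begin{equation}\label{main}
\Pr(D_N>\ep)\le 2e^{-2N\ep^2}.
\end{equation}
Moreover, $\Pr\big(D^+(\sqrt N\vec X)>\ep\big)\le e^{-2N\ep^2}$ whenever the right side is at most $1/2$.
\end{theorem}

Either a shift of order $1/N$ or a larger prefactor covers the remaining dimensions.

\begin{corollary}[All Dimensions]\label{cor:all}
For all $N\ge1$ and $\ep>0$,
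\[
\Pr\Big(D_N>\ep+\frac6N\Big)\le 2e^{-2N\ep^2}
\qquad\text{and}\qquad
\Pr(D_N>\ep)\le 6.31\,e^{-2N\ep^2}.
\]
\end{corollary}

The next result shows that the exponent in \eqref{main} cannot be improved, and that the prefactor cannot be taken below $\sqrt{8/3}=1.63\ldots$

\begin{theorem}[Sharp Tail Constant]\label{th:tail}
\[
\lim_{\lambda\to\infty}\ \sup_{N\ge1}\ e^{2\lambda^2}\Pr\big(\sqrt N D_N>\lambda\big)=\sqrt{8/3}.
\]
\end{theorem}

All three results are proved in Section \ref{sec:proofs}. Tail asymptotics in which $N\to\infty$ is taken first are classical \cite{Tyurin}. What is new in Theorem \ref{th:tail} is the uniformity in $N$.

\begin{remark}
Theorem \ref{th:main} needs some restriction on $N$, since $D_1=\Phi(1)$ while $2e^{-2\Phi(1)^2}<1/2$. We do not decide whether \eqref{main} holds for $2\le N<400$.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

We may assume $0<\ep<1$. Throughout, we write
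\[
a=N\ep,\quad \lambda=\sqrt N\ep,\quad p=e^{-2\lambda^2},\quad n=N/2,\qquad
t_k=\frac kN-\ep,\quad x_k=\Phi^{-1}(t_k)\quad(a<k\le N).
\]
In terms of the ordered components $y_{(1)}\le\dots\le y_{(N)}$, define
\[
C=\{\vec y:D^+(\vec y)\le\ep\}=\{\vec y:y_{(k)}\ge x_k\text{ for all }a<k\le N\}.
\]
As in \cite{Samani}, we realize $\vec X$ as $\vec Z/|\vec Z|$ with $\vec Z$ standard Gaussian. Set
\[
P_\circ=\Pr(\sqrt N\vec X\notin C),\qquad P=\Pr(\vec Z\notin C),\qquad
m=\E\big[|\vec Z|^2-N;\ \vec Z\notin C\big].
\]
The goal is $P_\circ\le p$. The starting point is that $C$ meets the cone $\{y_1\le\dots\le y_N\}$ in a convex set. The Brunn--Minkowski inequality then bounds the volume of $C$ in every centered ball in terms of its volume and its spherical measure at the single radius $\sqrt N$. From this we deduce that $P_\circ$ exceeds $P$ by at most about $|m|/N$. The idea of using a centering condition in place of symmetry is in the spirit of Szarek and Werner \cite{SW}.

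Scaling has nearly opposite effects on the two halves of the empirical CDF, so $m$ is small. We prove $m=O(\lambda^2P)$ by pairing terms in an exact formula. Passing to the sphere thus costs $O(\ep^2P)$. On the other hand, Smirnov's asymptotic expansion (see \cite{Massart}) indicates that Massart's bound has a factor of about $e^{-2\ep/3}$ to spare. We prove a finite-sample version of this, which absorbs the cost.

We use the following refinement of Massart's inequality \cite[Corollary 2 and Theorem 1]{Reeve}. Here
\begin{equation}\label{kl}
\mathrm{kl}(t+\eta\|t)=\int_0^\eta\frac{\eta-u}{(t+u)(1-t-u)}\,du
\end{equation}
is the relative entropy between Bernoulli laws.

\begin{theorem*}[Reeve, 2024]
Let $\widehat F$ be the empirical CDF of $N$ independent uniform points in $[0,1]$, and let $\eta>0$. Then $\Pr(\sup_t(\widehat F(t)-t)>\eta)\le e^{-2N\eta^2-4N\eta^4/9}$. If $I\subset[0,1]$ is an interval and $\mathrm{kl}(t+\eta\|t)\ge K$ for all $t\in I$ with $t\le1-\eta$, then $\Pr(\sup_{t\in I}(\widehat F(t)-t)>\eta)\le e^{-NK}$.
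\end{theorem*}

We also use these standard facts.
\begin{enumerate}
\item[(F1)] The order statistics of $r$ independent uniform points in $[0,s]$, $s\ge r$, satisfy $U_{(i)}\ge i$ for all $i$ with probability $1-r/s$. Splitting according to the last violated constraint then gives Smirnov's formula \cite[Chapter 9]{ShW}:
\[
P=\sum_{a<k\le N}b_k,\qquad b_k=\ep\binom Nk t_k^k(1-t_k)^{N-k-1}.
\]
\item[(F2)] A log-concave probability density on $\reals$ has mass at least $1/e$ on each side of its mean (Gr\"unbaum's inequality, \cite[Lemma 5.4]{LV}).
\item[(F3)] If $S_\alpha$ is a gamma variable with shape $\alpha$ and scale $1$, then $\Pr(S_\alpha>\alpha)$ increases with $\alpha$, and $\Pr(S_\alpha>\alpha)<1/2<\Pr(S_\alpha>\alpha-1/3)$ \cite{Pinelis}. By Stirling's formula, $\E(S_\alpha-\alpha)_\pm=\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)$ lies between $e^{-1/(12\alpha)}\sqrt{\alpha/(2\pi)}$ and $\sqrt{\alpha/(2\pi)}$.
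\end{enumerate}

\section{Lemmas}\label{sec:lemmas}

A rough comparison already gives the right exponent. Let $q_N=\Pr(\chi^2_N\ge N)$.

\begin{lemma}[Scaling]\label{lem:scale}
For all $N\ge1$, we have $P_\circ\le P/q_N\le3.152\,P$.
\end{lemma}

\begin{proof}
For each $\vec y$, the set $\{r>0:r\vec y\in C\}$ is an interval. So if $\vec y\notin C$, then $r\vec y\notin C$ either for all $r\ge1$ or for all $r\le1$. Since $|\vec Z|$ is independent of $\vec X$, we get $P\ge P_\circ\min\{q_N,1-q_N\}$. By (F3), $0.3173<q_1\le q_N<1/2$.
\end{proof}

The next two lemmas concern independent samples only. Let $Q_k(s)$ be the probability that $k$ independent uniform points in $[0,s]$ have $U_{(i)}<i-a$ for some $i$. Thus $P=Q_N(N)$. For $k>a$ put $J_k=k\big(1-Q_{k-1}(k-a)\big)$.

\begin{lemma}[Room in Massart's Inequality]\label{lem:room}
If $a\ge11$, then $P\le pe^{-0.6\ep}$, and for $a<k\le N$,
\begin{equation}\label{J}
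(2a+0.6)\frac{t_k}{t_k+\ep/3}\le J_k\le2a+2.
\end{equation}
\end{lemma}

\begin{proof}
We have $Q_k=0$ for $k\le a$. For $k>a$, conditioning on the largest point gives
\begin{equation}\label{rec}
Q_k(k-a)=1,\qquad \big(s^kQ_k(s)\big)'=ks^{k-1}Q_{k-1}(s)\quad(s\ge k-a).
\end{equation}
Define
\[
H_k(s)=\exp\Big(-\frac{6(a+0.3)(s+a-k)}{2s+k}\Big).
\]
Appendix \ref{app:super} shows that for $k>a$ and $s\ge k-a$,
\begin{equation}\label{super}
k\big(H_k(s)-H_{k-1}(s)\big)\ge-sH_k'(s).
\end{equation}
Equivalently, $(s^kH_k)'\ge ks^{k-1}H_{k-1}$. As $H_k(k-a)=1$, induction on $k$ gives $Q_k\le H_k$. Hence $P\le H_N(N)=pe^{-0.6\ep}$. Taking $s=k-a$ in \eqref{super} and using $Q_{k-1}\le H_{k-1}$ gives the lower bound in \eqref{J}.

For the upper bound let $j=\lceil2a\rceil+1$. Since $J_k\le k$, we may assume $k\ge j$. Write $(x)_j=x(x-1)\cdots(x-j+1)$. The function $(x)_j/(x-a)^j$ is nondecreasing for $x\ge j$, because
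\[
\sum_{i=0}^{j-1}\frac1{x-i}\ge\frac j{x-(j-1)/2}\ge\frac j{x-a}.
\]
For $0\le r\le k$, the functions $h_r(s)=\frac{(r)_j}{(k)_j}\big(\frac{k-a}s\big)^j$ satisfy the differential equation in \eqref{rec}. They vanish for $r<j$, and $h_r(r-a)\le1$ for $j\le r\le k$. By induction $Q_r\ge h_r$. So $Q_{k-1}(k-a)\ge1-j/k$, that is, $J_k\le j\le2a+2$.
\end{proof}

\begin{lemma}[Radial Moment]\label{lem:moment}
If $N\ge400$, $p\le1/2$ and $\ep\le0.16$, then $|m|\le(3\lambda^2+1.2)P$.
\end{lemma}

\begin{proof}
The hypotheses give $\lambda\ge0.5887$, $a\ge11.7$ and $\ep\le\lambda/20$. Define $\psi$ on $(0,1)$ by $\psi(\Phi(x))=-x\phi(x)$. Then $\psi\ge0$ on $(0,1/2]$, and
\begin{equation}\label{psi}
\psi(1-t)=-\psi(t),\qquad \psi'(\Phi(x))=x^2-1\ge-1,\qquad |\psi(t)|\le0.3\,t\quad(t\ge1/2).
\end{equation}
The last bound holds because the minimum of $0.3\Phi(x)-x\phi(x)$ on $x\ge0$ is attained at $x^2=0.7$ and is positive.

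Differentiating the Gaussian density shows that $m=\frac d{d\sigma}\Pr(\sigma\vec Z\notin C)$ at $\sigma=1$. In terms of $U_i=\Phi(Z_i)$, the event $\sigma\vec Z\in C$ says that $U_{(k)}\ge\Phi(x_k/\sigma)$ for all $k>a$. The $k$th threshold has derivative $\psi(t_k)$ at $\sigma=1$. The probability of this event is a polynomial in the thresholds. Its $k$th partial derivative is minus the density of $U_{(k)}$ at $t_k$, times the conditional probability of the other constraints. Given $U_{(k)}=t_k$, the lower points satisfy their constraints with probability $J_k/k$. Independently, by (F1), the upper points satisfy theirs with probability $\ep/(1-t_k)$. Therefore
\begin{equation}\label{msum}
m=\sum_{a<k\le N}c_kJ_k\psi(t_k),\qquad c_k=b_k/t_k.
\end{equation}

Given an integer $j$, we pair $k$ with $k'=N-k+j$, so that $t_k+t_{k'}=1-(2a-j)/N$. We drop the subscript $k$, and mark quantities indexed by $k'$ with a prime. If $k=k'$, both sides of the pair estimates below are to be halved. Appendices \ref{app:up} and \ref{app:down} prove
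\begin{align}
c&\le e^{0.85/a}c' &&\text{if } j=\lfloor a\rfloor,\quad j<k\le k'<N,\label{pairup}\\
\frac b{t+\ep/3}&\ge e^{-2.3/a}\frac{b'}{t'+\ep/3} &&\text{if } j=\lceil2a\rceil,\quad j\le k\le k'\le N.\label{pairdown}
\end{align}
Put
\[
K_+=2a+4\ge(2a+2)e^{0.85/a},\qquad
K_-=\frac{2a+0.6}{1+2\ep/3}\ge2a+0.6-\tfrac43\lambda^2-0.4\ep.
\]
By \eqref{J}, $J_k\ge K_-$ whenever $t_k\ge1/2$.

\emph{Upper bound.} Take $j=\lfloor a\rfloor$ and $d=(2a-j)/N\le(a+1)/N\le0.1625$. The only unpaired index is $N$, and its term in \eqref{msum} is negative. For a pair, $t<1/2$, and we let $c_*=\min\{c,c'\}$. Then $cJ\le K_+c_*$ by \eqref{J} and \eqref{pairup}, so
\[
cJ\psi(t)+c'J'\psi(t')\le K_+\big(c_*\psi(t)+c'\psi(t')\big)+0.3(K_+-K_-)b'.
\]
By \eqref{psi}, $\psi(t)+\psi(t')=\psi(t)-\psi(t+d)\le d$ and $\psi(t')\le d/2$. Hence $c_*\psi(t)+c'\psi(t')\le(c_*+c')d/2$. Also $b+b'\ge c_*t+c't'\ge(c_*+c')(1-d)/2$. Summing over pairs gives
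\[
\frac mP\le\frac{K_+d}{1-d}+0.3(K_+-K_-)
\le\frac{2\lambda^2+6\ep+0.01}{0.8375}+1.02+0.4\lambda^2+0.12\ep.
\]
This is at most $2.79\lambda^2+0.37\lambda+1.035\le3\lambda^2+1.2$.

\emph{Lower bound.} Take $j=\lceil2a\rceil$. The unpaired indices $k<j$ have $t_k<1/2$, so their terms are positive. For a pair, $1\le t+t'<1+1/N$, and so $\psi(t)+\psi(t')\ge-1/N$. By \eqref{J} and \eqref{pairdown}, $cJ\ge K_0c'$, where $K_0=e^{-2.3/a}K_-\ge K_--4.72$. If $t\le1/2$, then since $c'\le2b'$,
\[
cJ\psi(t)+c'J'\psi(t')\ge c'\big(K_0\psi(t)+(2a+2)\psi(t')\big)
\ge-b'\Big(\frac{4a+4}N+0.3(2a+2-K_0)\Big).
\]
If $t>1/2$, then $\psi(t),\psi(t')\ge-1/N$, and the left side is at least $-(b+b')(4a+4)/N$. Summing gives
\[
-\frac mP\le4\ep+0.01+0.3\big(6.12+\tfrac43\lambda^2+0.4\ep\big)\le0.4\lambda^2+0.21\lambda+1.85.
\]
This is at most $3\lambda^2+1.2$ for $\lambda\ge0.5887$.
\end{proof}

We turn to the geometry. Let $S$ be the sum of $|\vec Z|^2/2$ and an independent standard exponential variable. Then $S$ has the gamma density $f(x)=x^ne^{-x}/\Gamma(n+1)$, whose maximum is $f(n)\le(2\pi n)^{-1/2}$. Given $S=x$, the vector $\vec Z$ is uniform in the centered ball of radius $\sqrt{2x}$. Let $G(x)$ be the fraction of that ball lying in $C$. It follows that
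\begin{equation}\label{mix}
\E\,G(\sigma^2S)=\Pr(\sigma\vec Z\in C),\qquad \E\big[(S-n-1)G(S)\big]=-m/2.
\end{equation}

\begin{lemma}[Tangent Bound]\label{lem:tangent}
Let $N\ge2$ and $a\ge1$. Then $G(n)>0$ and $\kappa=(1-P_\circ)/G(n)>0$. The function $Gf$ is log-concave, with logarithmic derivative $\kappa-1$ at $n$, and $-\log G(x)$ is a convex function of $x^{-1/2}$. Moreover,
\begin{equation}\label{tan}
G(x)\le G(n)\cdot
\begin{cases}
\big(\kappa+(1-\kappa)n/x\big)^n,&\kappa\le1,\\
(x/n)^{n(\kappa-1)},&\kappa>1.
\end{cases}
\end{equation}
Consequently
\begin{equation}\label{dom}
G(x)f(x)\,dx\le(1-P_\circ)\,\Theta\,\nu_h(dx),
\end{equation}
where $h$, $\nu_h$ and $\Theta$ are as follows.
\begin{itemize}
\item If $\kappa\le1$, then $h=n(1-\kappa)/\kappa$, $\nu_h$ is the law of $S-h$, and $\Theta=e^h(1+h/n)^{1-n}\le e^{h^2/(2n)+h/n}$.
\item If $\kappa>1$, then $h=n(\kappa-1)$, $\nu_h$ is the gamma law with shape $n+1+h$, and $\Theta=\Gamma(n+h)/(\Gamma(n)n^h)\le e^{h^2/(2n)}$.
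\end{itemize}
\end{lemma}

\begin{proof}
Let $y_k=(x_k)_+$ for $k>a$ and $y_k=0$ otherwise. Since $t_N+1/N\le1$, we have $|\vec y|^2\le N\int_{1/2}^1\Phi^{-1}(t)^2dt=N/2$. As $C$ contains $\vec y+[0,\infty)^N$, both $G(n)$ and $1-P_\circ$ are positive.

Let $V(\rho)$ be the volume of $C\cap\{|\vec y|\le\rho\}$. It equals $N!$ times the volume of the part of this set in the cone $\{y_1\le\dots\le y_N\}$, where $C$ is convex. By the Brunn--Minkowski inequality, $V^{1/N}$ is concave where it is positive. Hence $V(\sqrt{2x})e^{-x}$, which is proportional to $Gf$, is log-concave. Likewise $V(\rho)^{1/N}/\rho$ is concave in $1/\rho$ where it is positive, which gives the convexity of $-\log G$.

The boundary of $C$ lies in finitely many hyperplanes, so the spherical measure of $C$ depends continuously on the radius. Thus $V$ is differentiable, and $\rho V'(\rho)/(NV(\rho))=\kappa$ at $\rho=\sqrt N$. This gives the logarithmic derivative. With $r=\sqrt{x/n}$, the tangent to $V^{1/N}$ at $\sqrt N$ gives
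\[
G(x)\,r^N\le G(n)\big(1+\kappa(r-1)\big)_+^N.
\]
Now \eqref{tan} follows from $(1-\kappa+\kappa r)^2\le1-\kappa+\kappa r^2$ when $\kappa\le1$, and from $1+\kappa(r-1)\le r^\kappa$ when $\kappa>1$. Multiplying \eqref{tan} by $f$ gives \eqref{dom}. The bounds on $\Theta$ follow from $z-z^2/2\le\log(1+z)\le z$ and $(\log\Gamma)'(x)\le\log x$.
\end{proof}

The next lemma is the main comparison between the sphere and Gaussian space.

\begin{lemma}[Passing to the Sphere]\label{lem:transfer}
Let $N\ge400$, $a\ge1$ and $P\le1/2$. Suppose that $|m|\le2\mu(1-P)$, where $0\le\mu\le9/8$. Then
\[
\Delta:=\log\frac{1-P}{1-P_\circ}\le\frac{2\mu+\mu^2}N+\exp\Big(-\frac N{6(1+\mu)^2}\Big).
\]
\end{lemma}

\begin{proof}
Assume $\Delta>0$. Put $\theta=n^{-1/2}\le0.0708$ and $u=\theta h$, and note that $\theta\mu<0.08$. Let $\nu$ be the probability measure with density $Gf/(1-P)$. By \eqref{mix}, its mean $\bar x$ satisfies $|\bar x-n-1|\le\mu$. By \eqref{dom},
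\[
\nu\le R\,\nu_h,\qquad R=\Theta e^{-\Delta}\ge1.
\]
Let $\xi(x)$ be $x$ minus the mean of $\nu_h$, and let $\alpha$ be the variance of $\nu_h$. If $\kappa\le1$, then $\alpha=n+1$ and $\int\xi\,d\nu\ge h-\mu$. If $\kappa>1$, then $\alpha=n+1+h$ and $-\int\xi\,d\nu\ge h-\mu$.

\emph{Step 1: $u<1.5$.} Suppose $u\ge1.5$. The density of $\nu$ is at most $0.8\theta$ everywhere. By log-concavity it is also at most $0.4\theta\min\{2,1/\kappa\}e^{(\kappa-1)(x-n)}$. If $\kappa>1$, then $\kappa=1+\theta u$ and $\bar x\le n+17/8$, so
\[
\nu((-\infty,\bar x])\le1.7\theta+\frac{0.4}{u(1+\theta u)}\le1.7\theta+\frac{0.4}{1.5(1+1.5\theta)}<0.362.
\]
If $\kappa<1$, then $1/\kappa=1+\theta u$ and $\bar x\ge n-1/8$, so
\[
\nu([\bar x,\infty))\le0.1\theta+\frac{0.4\theta\min\{2,1/\kappa\}}{1-\kappa}.
\]
For $\kappa\le1/2$ this is at most $1.7\theta$. For $\kappa>1/2$ it equals $0.1\theta+0.4(1+\theta u)^2/u$. That expression decreases in $u$ on $\theta u<1$, and is below $0.334$ at $u=1.5$. Each case contradicts (F2).

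\emph{Step 2: $u<0.6$ and $R<5/4$.} By (F3), $h-\mu\le R\int\xi_\pm\,d\nu_h\le R\sqrt{\alpha/(2\pi)}$. When $\kappa>1$ we have $\theta^2\alpha\le(1+\theta^2)e^{\theta u}$. So in both cases the bounds on $\Theta$ give
\[
u\le0.08+0.4\exp(u^2/2+0.0708u).
\]
The right side is convex in $u$. It is below $0.58$ at $u=0.6$ and below $1.46$ at $u=1.5$. Hence $u<0.6$ and $R\le e^{0.2225}<5/4$.

\emph{Step 3: the case $\kappa>1$.} We have $\int(d\nu/d\nu_h-1)^2d\nu_h\le R-1$. By the Cauchy--Schwarz inequality, $(h-\mu)_+^2\le\alpha(R-1)$. Step 2 gives $\theta^2\alpha\le1.05$ and $R-1\le1.13\log R$. Therefore $(u-\theta\mu)_+^2\le1.2(u^2/2-\Delta)$. The maximum of $0.6u^2-(u-\theta\mu)_+^2$ over $u\ge0$ is $1.5\theta^2\mu^2$. Thus $\Delta\le2.5\mu^2/N\le(2\mu+\mu^2)/N$.

\emph{Step 4: the case $\kappa\le1$.} Let $\ell=R-1<1/4$. If $\ell=0$, then $\nu=\nu_h$ and $h\le\mu$, and $\Delta=\log\Theta\le(2\mu+\mu^2)/N$. Otherwise put $\Lambda=\log(1+1/\ell)$. The probability measure $\nu'=(R\nu_h-\nu)/\ell$ satisfies $\nu'\le e^\Lambda\nu_h$ and $-\int\xi\,d\nu'\ge(h-\mu)/\ell$. For $\tau>0$, Jensen's inequality gives
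\[
\tau(h-\mu)/\ell\le\Lambda+\log\int e^{-\tau\xi}d\nu_h
=\Lambda+\alpha\big(\tau-\log(1+\tau)\big)\le\Lambda+\alpha\tau^2/2.
\]
Optimizing in $\tau$ gives $u\le\theta\mu+\ell\sqrt{2(1+\theta^2)\Lambda}$. Substituting into $\Delta+\log(1+\ell)\le u^2/2+\theta u$, we obtain
\begin{equation}\label{rem}
\Delta\le\frac{2\mu+\mu^2}N
+\ell\Big[K\sqrt{2\Lambda}+(1+\theta^2)\ell\Lambda-\frac{\log(1+\ell)}\ell\Big],
\end{equation}
where $K=(1+\mu)\theta\sqrt{1+\theta^2}\le0.151$.

The function $\ell\Lambda$ increases with $\ell$, while $\Lambda$ and $\log(1+\ell)/\ell$ decrease. For $1/20\le\ell<1/4$, the bracket in \eqref{rem} is therefore at most $0.373+0.405-0.892<0$. For $\ell<1/20$ it is at most $K\sqrt{2\Lambda}-0.82$. Put $\Lambda_*=N/(6(1+\mu)^2)>1$, so that $2K^2\Lambda_*\le0.67<0.82^2$. Since $\ell=(1+\ell)e^{-\Lambda}$, the last term of \eqref{rem} is then at most
\[
1.05\,e^{-\Lambda}\cdot0.82\big(\sqrt{\Lambda/\Lambda_*}-1\big)_+\le e^{-\Lambda}(\Lambda-\Lambda_*)_+\le e^{-\Lambda_*}.\qedhere
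\]
\end{proof}

For large $\ep$, no information about $m$ is needed.

\begin{lemma}[Large Deviations]\label{lem:large}
If $N\ge400$ and $\ep\ge0.16$, then $P_\circ\le1.1P$.
\end{lemma}

\begin{proof}
Here $nP\le ne^{-0.1024n}<3\cdot10^{-7}$. Assume $P_\circ>P$. Integrating \eqref{dom} gives $1-P\le\Theta(1-P_\circ)$. Hence $\Theta>1$ and $P_\circ-P\le\log\Theta$.

Suppose $\kappa>1$. By log-convexity of $\Gamma$ we have $\Theta\le1$ for $h\le1$, so $h>1$. Then \eqref{tan} gives $G(x)\le x/n$ for $x\le n$. By (F3), $nP\ge\E(n-S)_+\ge\E(n+1-S)_+-1>4$, a contradiction.

Thus $\delta=1-\kappa\ge0$. Since $\delta\le P_\circ$, Lemma \ref{lem:scale} gives $n\delta<10^{-6}$. It follows that
\[
P_\circ-P\le\log\Theta\le1.001\delta.
\]
For $x\ge n$, \eqref{tan} gives $G(x)\le G(n)/\big(1+n\delta(1-n/x)\big)$, so
\[
1-G(x)\ge1-G(n)+0.999\,n\delta(1-n/x).
\]
Now $1-G(n)\ge P_\circ-\delta$. By (F3), $\Pr(S\ge n)\ge1/2$ and $n\,\E(1-n/S)_+=nf(n)\ge5.63$. Integrating over $x\ge n$ gives $P\ge P_\circ/2+5.1\delta$. Hence $\delta\le P/10.2$ and $P_\circ\le1.1P$.
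\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:tail} and Corollary \ref{cor:all}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
By symmetry $\Pr(D_N>\ep)\le2P_\circ$, so it suffices to prove $P_\circ\le p$ when $p\le1/2$. In that range $a\ge11.7$, and Lemma \ref{lem:room} gives $P\le pe^{-0.6\ep}$. If $\ep\ge0.16$, Lemma \ref{lem:large} finishes the proof, because $e^{0.096}>1.1$.

Let $\ep\le0.16$. Put $M=3\lambda^2+1.2$ and $\mu=MP/(2(1-P))$. The logarithmic derivative of $M^2p/(1-p)$ with respect to $\lambda^2$ is $6/M-2/(1-p)<0$. So $M^2p/(1-p)$ and $Mp/(1-p)$ both decrease in $\lambda$. At $p=1/2$ we have $M<2.24$, and therefore $\mu\le1.12$ and $M\mu/2\le1.26$. By Lemma \ref{lem:moment}, Lemma \ref{lem:transfer} applies with this $\mu$. We bound its two terms in turn.

Using $a\ge11.7$ if $\ep\le0.08$, and $a\ge32$ otherwise, we get
\[
M(1+\mu/2)\le a(3\ep+2.46/a)\le0.56a.
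\]
Since $p-P\ge0.6\ep P$, this gives
\[
\frac{2\mu+\mu^2}N\le\frac{0.56\ep P}{1-P}\le\frac{14}{15}\cdot\frac{p-P}{1-P}.
\]
Next, $(p-P)/15\ge p(1-e^{-0.6\ep})/15\ge0.038\ep p$, and $\ep p$ decreases in $\ep$ on our range.
\begin{itemize}
\item If $\lambda\le1$, the exponential term is at most $e^{-N/28}\le0.038e^{-2}/\sqrt N\le0.038\ep p$.
\item If $\lambda\ge1$, then $\mu\le1/3$, and that term is at most $e^{-3N/32}\le0.006e^{-0.0512N}\le0.038\ep p$.
\end{itemize}
Altogether $\Delta\le(p-P)/(1-P)$, and so $1-P_\circ\ge(1-P)(1-\Delta)\ge1-p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Lemma \ref{lem:scale} and $P\le p$ give $\Pr(D_N>\ep)\le2e^{-2N\ep^2}/q_N$, which implies the second inequality. The first is trivial if $N\le6$ or $p\ge1/2$, and it follows from Theorem \ref{th:main} if $N\ge400$. In the remaining cases $\ep>0.0294$. Replacing $\ep$ by $\ep+6/N$ then multiplies $e^{-2N\ep^2}$ by $e^{-24\ep-72/N}<0.42<8.5e^{-3}=q_6\le q_N$.
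\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
If $N\ep^4\ge4$, then Lemma \ref{lem:scale} and Reeve's theorem give $P_\circ\le0.54p<\sqrt{2/3}\,p$. By passing to subsequences, the upper bound therefore follows from this claim:
\begin{equation}\label{claim}
\text{if }\lambda\to\infty\text{ and }\lambda\ep\to\omega\in[0,\infty),\text{ then }\quad
P_\circ/p\to\sqrt{2/3}\,e^{-20\omega^2/27}.
\end{equation}
Along such a sequence $\ep\to0$, $N\to\infty$ and $N^{-1/2}=o(\ep)$.

\emph{Step 1: rescaled Gaussian samples.} Fix $\tau\in\reals$, and let $\sigma^{-2}=1-\tau/\sqrt n$ and $v_k=\Phi(x_k/\sigma)$. The function $\Phi(\Phi^{-1}(t)/\sigma)-t$ is $O(N^{-1/2})$ on $(0,1)$, and so is its derivative on $[1/8,7/8]$. Write $\Pr(\sigma\vec Z\notin C)=\sum_kb_k^\sigma$, where $b_k^\sigma$ is the probability that $k$ is the last index with $U_{(k)}<v_k$.

If $t_k\notin[1/4,3/4]$, then eventually this event forces the uniform empirical CDF to exceed $t+0.99\ep$ at some $t\notin[0.26,0.74]$. By \eqref{kl} and Reeve's theorem, all such $k$ together contribute at most $2e^{-2.4\lambda^2}=o(p)$.

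Uniformly over $t_k\in[1/4,3/4]$ and $1\le i\le N-k$,
\[
v_k-t_k=\frac{\tau\psi(t_k)}{\sqrt{2N}}(1+o(1)),\qquad
v_{k+i}-v_k=\frac iN\big(1+O(N^{-1/2})\big).
\]
Condition on exactly $k$ points lying below $v_k$. By (F1), the later constraints then hold with probability $(1+o(1))\ep/(1-t_k)$. Expanding the binomial probability gives
\[
\log\frac{b_k^\sigma}{b_k}=\frac{a(v_k-t_k)}{t_k(1-t_k)}+O\big(N(v_k-t_k)^2\big)+o(1).
\]
Put $s_k=t_k+\ep/3$ and $\zeta_k=4\lambda(1/2-s_k)$. The last display is $O(1+|\zeta_k|)$, and it equals $\tau(\zeta_k+4\omega/3)/\sqrt2+o(1)$ for bounded $\zeta_k$. Taylor expansion of \eqref{kl} around $s_k$ gives
\[
N\,\mathrm{kl}(t_k+\ep\|t_k)=2\lambda^2+\frac{\zeta_k^2}{8s_k(1-s_k)}
+\frac{\omega^2}{36}\big(s_k^{-3}+(1-s_k)^{-3}\big)+o(1).
\]
By Stirling's formula, $b_k/p=O\big((\lambda/N)e^{-\zeta_k^2/2}\big)$, and $b_k/p\sim(4\lambda/N)\phi(\zeta_k)e^{-4\omega^2/9}$ for bounded $\zeta_k$. The points $\zeta_k$ have spacing $4\lambda/N$. With $z_0=2\sqrt2\,\omega/3$, dominated convergence yields
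\begin{equation}\label{laplace}
\Pr(\sigma\vec Z\notin C)/p\to\exp\big(-4\omega^2/9+\tau z_0+\tau^2/4\big).
\end{equation}

\emph{Step 2: fixing the radius.} The density of $\sigma^2S$ relative to that of $S$ is $\exp\big(\tau(x-n)/\sqrt n-\tau^2/2+o(1)\big)$. Consider the law of $(S-n)/\sqrt n$ weighted by $(1-G(S))/p$. By \eqref{mix} and \eqref{laplace}, its Laplace transform converges at every $\tau$. So this measure converges weakly to $e^{-4\omega^2/9}$ times the Gaussian law with mean $z_0$ and variance $3/2$.

Change variables to $y=2\sqrt n\,(1-\sqrt{n/x})$, and let $A(y)=-p^{-1}\log G(x)$. By Lemma \ref{lem:tangent}, $A$ is nonnegative and convex, with $A'(0)=\sqrt n(1-\kappa)/p$. On compact sets of $y$ we have $y=(x-n)/\sqrt n+o(1)$, and the density of $y(S)$ tends uniformly to $\phi$. Hence the integral of $(1-e^{-pA})/p$ over any fixed bounded interval converges to that of
\[
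A_\infty(y)=\sqrt{2/3}\,\exp\big(-4\omega^2/9+y^2/2-(y-z_0)^2/3\big).
\]
Since $p\to0$, the infimum of $A$ over each fixed interval stays bounded. By convexity, the functions $A$ are uniformly bounded and uniformly Lipschitz on compact sets. It follows that $A(0)\to A_\infty(0)$ and $1-\kappa=O(p/\sqrt n)$. Thus $P_\circ=1-\kappa e^{-pA(0)}=pA_\infty(0)+o(p)$, which is \eqref{claim}.

\emph{Step 3: the lower bound.} Let $\lambda\to\infty$. By the limit laws of Kolmogorov and Smirnov, we can choose $N\ge\lambda^5$ so large that $D^+(\vec Z)$ and $D^+(-\vec Z)$ both exceed $(\lambda-1)/\sqrt N$ with probability at most $3e^{-8(\lambda-1)^2}$. Since $|\psi|\le1/4$, multiplying a vector by $\rho$ changes $D^+$ by at most $|\log\rho|/4$. For $\rho=|\vec Z|/\sqrt N$, the event $|\log\rho|\le4/\sqrt N$ is independent of $\vec X$ and eventually has probability at least $1/2$. So $D^+(\sqrt N\vec X)$ and $D^+(-\sqrt N\vec X)$ both exceed $\ep$ with probability at most $6e^{-8(\lambda-1)^2}=o(p)$. Now \eqref{claim} with $\omega=0$ gives $\Pr(D_N>\ep)/p\to2\sqrt{2/3}$.
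\end{proof}

\appendix
\section{Computations for Lemmas \ref{lem:room} and \ref{lem:moment}}

\subsection{Proof of \eqref{super}}\label{app:super}

Put $a'=a+0.3$ and $D=2s+k\ge3k-2a>a$. Define
\[
\eta=\frac{s+a-k}D\ge0,\qquad v=1+\eta,\qquad w=1-2\eta=\frac{3k-2a}D>0,\qquad
\alpha=\frac aD,\qquad\beta=\frac{a'}{D-1}.
\]
Then $3s=D(v-\alpha)$ and $3k=D(w+2\alpha)$. Also $H_{k-1}/H_k=e^{-6\beta v}$ and $-H_k'/H_k=6a'w/D$. So \eqref{super} reads $k(1-e^{-6\beta v})\ge2a'(v-\alpha)w$. Since $1/(1-e^{-y})\le1/y+1/2+y/12$, it suffices to prove
\[
Dv(w+2\alpha)\ge(D-1)(v-\alpha)w+3a'v(v-\alpha)w(1+\beta v).
\]
As $w+2v=3$, this is equivalent to
\begin{equation}\label{three}
v^2w\cdot\Big[\Big(1-\frac\alpha v\Big)(1+\beta v)\Big]\cdot
\frac1{3a}\Big[3a'-\frac1{v(1+\beta v)}\Big]\le1.
\end{equation}
All three factors are positive. The first is at most $1-3\eta^2$. The third is at most $1+(\eta+\beta-0.1)/(3a)$, because $1/(v(1+\beta v))\ge1-\eta-\beta$. For the second, note that $a\ge11$ gives $\beta\le1.13$, and that $\beta-\alpha=\beta(\beta+0.3)/(\beta+a')$. Hence that factor equals
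\[
1+\beta(v-1/v)-\beta^2+(\beta-\alpha)(1/v+\beta)\le1+2\beta\eta-\beta^2+\frac{0.3\beta+2.43\beta^2}a.
\]
We use $2\beta\eta\le2.5\eta^2+0.4\beta^2$ and $2.43/a\le0.225$. The logarithm of the left side of \eqref{three} is then at most
\[
-\frac{\eta^2}2-\frac{3\beta^2}8+\frac{\eta+1.9\beta-0.1}{3a}
\le\frac{0.324}{a^2}-\frac1{30a}<0.
\]

\subsection{Proof of \eqref{pairup}}\label{app:up}

From here on $a\ge11.7$. For either choice of $j$ we have $\binom Nk/\binom N{k'}=(k')_j/(k)_j$. Therefore $\log(c_k/c_{k'})=L(k)-L(k')$, where
\[
L(k)=(k-1)\log s-(k-j-1)\log y-\log(k)_j,\qquad s=k-a,\quad y=k-j+a.
\]
Treating $k$ as a real variable,
\begin{equation}\label{Lprime}
\frac{dL}{dk}=\log\frac sy+\frac{a-1}s+\frac{a+1}y-\sum_{i=0}^{j-1}\frac1{k-i}.
\end{equation}

Let $j=\lfloor a\rfloor$, so that $s+a\le y<s+a+1$. Put $B=a-1/2$ and $T(z)=z-\log(1+z)$. By convexity, the sum in \eqref{Lprime} is at most $\log\frac{k+1/2}{k-j+1/2}$. Hence
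\[
\frac{dL}{dk}\ge T\Big(\frac{B+1}s\Big)-T\Big(-\frac By\Big)-\frac32\Big(\frac1s-\frac1y\Big).
\]
Here $T((B+1)/s)-T(B/s)\ge B/(s(s+B))$ and $1/s-1/y\le(a+1)/(s(s+B))$. With $x=1+B/s$, the bound $y\ge s+B$ gives
\[
T(B/s)-T(-B/y)\ge x-\frac1x-2\log x\ge\frac{2(x-1)^3}{3x(x+1)}.
\]
The last step holds because Simpson's rule overestimates $\int_1^xdz/z$. Set $E=a/2+2$ and $s_0=B^3/(3E)-B/2>0$. Combining these bounds,
\[
\frac{dL}{dk}\ge\frac1{s(s+B)}\Big(\frac{B^3}{3(s+B/2)}-E\Big)\ge-\frac{E(s-s_0)_+}{s^3}.
\]
Integrating, we find for $k\le k'$ that
\[
a\big(L(k)-L(k')\big)\le\frac{aE}{2s_0}=\frac{3(E/B)^2(a/B)}{2-3E/B^2}.
\]
The right side decreases in $a$ and is below $0.85$ at $a=11.7$.

\subsection{Proof of \eqref{pairdown}}\label{app:down}

Let $j=\lceil2a\rceil=2a+\eta$ with $0\le\eta<1$, and let $k\ge j$. Then $y=s-\eta\ge a$. Put $z=k-(j-1)/2$, so that $z-s=(1-\eta)/2$ and $z-y=(1+\eta)/2$. Pairing the terms placed symmetrically about $z$ gives
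\[
\sum_{i=0}^{j-1}\frac1{k-i}\ge\frac jz+\frac{j(j^2-1)}{12z^3}\ge\frac{2a+\eta}z+\frac{a^3}{2y^3},
\]
where we used $z\le y(1+1/11.7)$. Since $\log(s/y)\le\eta/y$, equation \eqref{Lprime} gives
\[
\frac{dL}{dk}\le\eta\Big(\frac1y-\frac1z\Big)+a\Big(\frac1s+\frac1y-\frac2z\Big)
+\Big(\frac1y-\frac1s\Big)-\frac{a^3}{2y^3}\le\frac{a+2}{y^2}-\frac{a^3}{2y^3}.
\]
Now $b_k/(t_k+\ep/3)=c_k\,s/(s+a/3)$. So we consider $\widetilde L=L+\log(s/(s+a/3))$, which satisfies
\[
\frac{d\widetilde L}{dk}\le\frac{4a/3+2}{y^2}-\frac{a^3}{2y^3}\le\frac{1.51a}{y^2}-\frac{a^3}{2y^3}.
\]
The positive part of the right side has integral $1.51^2/a<2.3/a$ over $y>0$. Hence $\widetilde L(k')-\widetilde L(k)\le2.3/a$ for $k\le k'$, which is \eqref{pairdown}.

\end{document}
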